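# Per-Item Exposure Control with Near-Optimally Few Retrieval Calls for Smooth User Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

A large recommender system serves the top-$K$ lists of a fixed scoring model, and each provider cares about the exposure of its own item under that model. Scalable fairness methods typically control a surrogate of this quantity, or its time average under a changing model. We develop **exWinnow**, which controls the actual exposure of every item by learning one additive bias per item. It uses exact retrieval for sampled users and sees only the returned lists. It assumes that expected exposure is Lipschitz in the biases, and the Lipschitz constant enters its cost only polylogarithmically.

For $m$ items and flat or DCG position weights, exWinnow makes $\tilde O(m/(K\varepsilon^2))$ retrieval calls and $\tilde O(m/\varepsilon^2)$ other operations. With high probability, every item then receives its equal share up to a factor $1\pm\varepsilon$. Accuracy, measured by the given scores, is at least that of the best randomized policy with exactly equal exposure. When $K$ is at most a small constant fraction of $m$, the number of sampled users is optimal up to logarithmic factors among all learners. For plain top-$K$ ranking with observed scores, a second algorithm attains the same sample bound, up to logarithmic factors, with the Lipschitz assumption weakened to atomless score differences.

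## 1 Introduction

Exposure determines the income of the providers on a platform, but methods that optimize it directly are expensive when there are millions of users and items. Togashi, Abe, and Saito [1] addressed the cost with exADMM, which penalizes the second moment of the items' average scores during matrix factorization. Its output is an ordinary dot-product model. Its guarantee, however, concerns stationarity for a surrogate objective and does not bound the exposure of any item. They leave scalable post-processing as an open question.

We ask how much work it takes to turn a trained model into another *fixed, deterministic* model that is fair to *every* item and as accurate as fairness allows. Merely displaying each of $m$ items once takes $m/K$ lists. We show that, under a mild smoothness assumption and for fixed tolerance, polylogarithmically more is enough.

**Related Work.** Post-processing methods optimize over stochastic rankings [2, 3] or allocate items by round robin [4], making one or more passes over all users. Online controllers adjust the ranker as users arrive [5, 6]. In online allocation, changing prices need a budget of only $O(\varepsilon^{-2}\log m)$ per item [7], and related guarantees hold for non-identical arrivals [8]. These results concern the time average. They do not say that any one price vector is fair.

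For one fixed price vector, Hsu et al. [9] prove generalization when each item has supply $\tilde O(m/\varepsilon^2)$. This corresponds to $\tilde O(m^2/(K\varepsilon^2))$ users. Methods that make stochastic gradients small in Euclidean norm [10, 11] give a statistical term of the same order when applied directly to obtain a per-item bound.

For $K=1$, Xu [12] shows that the cell masses of a suitable empirical assignment have an exact Dirichlet law. Replicating items then leads to $O(m\log m/\varepsilon^2)$ users, so we claim no statistical improvement for $K=1$. That approach uses full scores and solves an assignment problem. The case $K=1$ is also semi-discrete optimal transport [13, 14]. To our knowledge, earlier near-linear-time algorithms for it [15] approximate the transport cost and do not return a power diagram with prescribed cell masses.

**Our Contributions.** Below, $W$ is the total position weight of a list. It equals $K$ for flat weights and is at least $K/\log_2(K+1)$ for DCG weights.

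- Under Lipschitz exposure and exact retrieval, $\tilde O(m/(W\varepsilon^2))$ calls yield one bias vector that is fair to every item within $1\pm\varepsilon$. It loses no accuracy against the best exactly fair policy. The result extends to any attainable target and to arbitrary menus of lists (Theorem 3.2).
- The algorithm post-processes any finite-precision factorization model with distinct item embeddings and enough users (Corollary 3.3). For bounded densities and separated sites, it also computes planar power diagrams with nearly equal cell masses in near-linear time (Corollary 3.4).
- For top-$K$ ranking with observed scores and a known target, atomless score differences suffice for the same sample bound, up to logarithmic factors (Theorem 4.1).
- For small $\varepsilon$, $K\le m/2$, and $m/W$ above a constant, every learner needs $\Omega((m/W)\log(m/W)/\varepsilon^2)$ users in the worst case (Theorem 4.2).

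## 2 Problem Formulation and Item Biases

There are $m\ge2$ items. A user is drawn from a distribution and has a finite menu of lists. Each list has a utility $q$ and an exposure vector $x\in[0,1]^m$, with $\mathbb E\max|q|<\infty$. A policy $\pi$ chooses a list for each user, possibly at random. We write $\mathrm{Acc}(\pi)=\mathbb E q$ and $e(\pi)=\mathbb E x$.

For a bias vector $b\in\mathbb R^m$, the policy $\pi_b$ maximizes $q+\langle b,x\rangle$, with a fixed rule for ties. Let
$$f(b)=e(\pi_b),\qquad H(b)=\mathbb E\max\,(q+\langle b,x\rangle)=\mathrm{Acc}(\pi_b)+\langle b,f(b)\rangle .$$
Then $H$ is convex and $f(b)\in\partial H(b)$. A **retrieval call** at $b$ draws a fresh user and returns only the vector $x$ chosen by $\pi_b$.

**Top-$K$ ranking.** In the main example, a user has scores $s\in\mathbb R^m$. Positions have weights $1=w_1\ge\dots\ge w_K>0$, later positions have weight zero, and $W=\sum_k w_k$. Item $j$ receives the weight $x_j$ of its position, and $q=\langle s,x\rangle$. Thus $\pi_b$ sorts the items by $s_j+b_j$. If $s_j=\langle\mathbf u,\mathbf v_j\rangle$, this is again a dot-product model, with embeddings $(\mathbf u,1)$ and $(\mathbf v_j,b_j)$.

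General menus also cover candidate sets that do not depend on $b$, and diversity rules. The vector $x$ may also record impact [16] in place of exposure.

**Assumption 1.** For a known $\kappa\ge1$ and all $b,b'$, we have $\|f(b)-f(b')\|_\infty\le\kappa\|b-b'\|_\infty$.

For top-$K$ ranking this holds with $\kappa=\max(1,2m\rho)$ if every difference $s_j-s_l$, $j\ne l$, has density at most $\rho$. Indeed, each pair changes order with probability at most $2\rho\|b-b'\|_\infty$.

**Fairness.** The target is $c=e(\pi_0)$, where $\pi_0$ is a reference policy whose exposure vectors we can sample. Fix a resolution $\tau\in(0,1]$ and put $a_j=c_j+\tau$. A policy is **$\lambda$-fair** if
$$|e_j(\pi)-c_j|\le\lambda a_j\quad\text{for all }j.$$
Let $\mathrm{OPT}_\lambda$ be the supremum of the accuracy over $\lambda$-fair policies. Varying $\lambda\in[0,1]$ traces the accuracy-fairness tradeoff.

In the **equal-exposure setting**, $\pi_0$ ranks uniformly at random and $c_j=\tau=W/m$. Other targets arise by taking $\pi_0$ to be the stochastic output of another fairness method.

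## 3 The exWinnow Algorithm

Fix $\lambda\in[0,1]$, a tolerance $\varepsilon\in(0,1]$, and a failure probability $\beta\in(0,1/2]$.

### 3.1 A Dual Objective for Per-Item Fairness

Let $\|b\|_a=\sum_j a_j|b_j|$ and $\mu=\lambda+\varepsilon/2$. We work with
$$F(b)=H(b)-\langle c,b\rangle+\mu\|b\|_a .\tag{1}$$
Note that $F\ge\mathrm{Acc}(\pi_0)$. Let $Q\ge1$ be a known upper bound on $H(0)-\mathrm{Acc}(\pi_0)$.

Let $\mathrm{Sign}(t)$ be the subdifferential of $|t|$, and put $I_j(t)=c_j-\mu a_j\,\mathrm{Sign}(t)$. We call $b$ **$\theta$-balanced** if
$$\mathrm{dist}\big(f_j(b),I_j(b_j)\big)\le\theta a_j\quad\text{for all }j.$$

**Lemma 3.1.** *If $b$ is $(\varepsilon/2)$-balanced, then $\pi_b$ is $(\lambda+\varepsilon)$-fair and $\mathrm{Acc}(\pi_b)\ge\mathrm{OPT}_\lambda$.*

A nearly minimal value of $F$ does not give balance unless the error is tiny. When users have almost identical scores, a very small change of bias moves most of the exposure. We therefore need high precision in $b$ without paying for it polynomially in samples.

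### 3.2 Scalable Optimization Based on $\ell_1$ Proximal Steps

Starting from $b^0=0$, phase $k$ approximately minimizes
$$P_k(b)=F(b)+\delta_k\|b-b^{k-1}\|_a,\qquad\delta_k=k\Delta .\tag{2}$$
We measure progress by
$$G_k=\sup_b\big\{F(b^k)-F(b)-\delta_k\|b-b^k\|_a\big\}.\tag{3}$$
Raising the penalty by $\Delta$ confines the next minimizer to distance $G_{k-1}/\Delta$. The sampling error is proportional to this distance, so the same number of calls halves the gap in every phase.

This outer loop adapts recursive regularization [10, 11], and (3) comes from Ekeland's variational principle [17]. The inner loop is a multiplicative update in the style of Winnow [18], Prod [19], and exponential pricing [8]. Its error depends on the *target* exposures even when the current ranker is very unfair. This gives a cost proportional to $1/\tau$ instead of $1/\tau^2$.

The parameters are
$$\xi=\frac{\varepsilon\tau}{32\kappa},\qquad \gamma=\frac{\varepsilon\tau\xi}{16},\qquad T=\Big\lceil\log_2\frac{4Q}{\beta\gamma}\Big\rceil,\qquad \Delta=\frac{\varepsilon}{8T},$$
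$$\eta=\frac{\Delta}{200},\qquad y_0=\frac{\beta\gamma}{8m},\qquad \ell=\ln\frac{7Q}{\beta\Delta\tau y_0},\qquad N=\Big\lceil\frac{1000\,\ell}{\tau\Delta^2}\Big\rceil .$$

> **Algorithm 1: exWinnow**
>
> 1. Set $b^0=0$.
> 2. For $k=1,\dots,T$:
>    - Set every entry of $y^+,y^-\in\mathbb R^m$ to $y_0$.
>    - Repeat $N$ times:
>      - Make a retrieval call at $b=b^{k-1}+y^+-y^-$, obtaining $x$.
>      - Draw an exposure vector $z$ from $\pi_0$ and a vector $\zeta$ of independent Bernoulli$(\tau)$ entries.
>      - Put $\hat a=z+\zeta$ and $g^\pm=\pm\big(x-z+\mu\,\mathrm{sign}(b)\odot\hat a\big)+\delta_k\hat a$.
>      - Update $y^\pm\leftarrow y^\pm\odot(\mathbf 1-\eta g^\pm)$.
>    - Let $b^k$ be the average of the $N$ queried vectors.
> 3. Return $\hat b$, obtained from $b^T$ by zeroing all entries of absolute value below $\xi$.

### 3.3 Complexity Analysis

Put $L=\log\big(mQ\kappa/(\tau\varepsilon\beta)\big)$. Both $T$ and $\ell$ are $O(L)$. The algorithm therefore makes $TN=O(L^4/(\tau\varepsilon^2))$ retrieval calls and as many draws from $\pi_0$.

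We count real arithmetic and scalar random draws at unit cost. A step changes only the coordinates in the supports of $x$, $z$, and $\zeta$. Suppose lists have at most $K$ items. Sampling $\zeta$ by geometric jumps and maintaining the average lazily then costs $O(K+m\tau)$ expected operations per step. This also bounds the expected number of bias changes per step. Each phase has an additional $O(m)$ cost, and the working memory is $O(m)$.

In the equal-exposure setting, the totals are
$$O\Big(\frac{mL^4}{W\varepsilon^2}\Big)\text{ calls}\qquad\text{and}\qquad O\Big(\frac{K}{W}\cdot\frac{mL^4}{\varepsilon^2}\Big)\text{ other operations in expectation.}$$

### 3.4 Convergence Analysis

The following is our main result. The proofs for this section are in Appendix A.

**Theorem 3.2.** *Under Assumption 1, exWinnow makes $O(L^4/(\tau\varepsilon^2))$ retrieval calls, and its output $\hat b$ is $(\varepsilon/4)$-balanced with probability at least $1-\beta$. In that event,*
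$$|f_j(\hat b)-c_j|\le(\lambda+\varepsilon)(c_j+\tau)\quad\text{for every item }j,\qquad\mathrm{Acc}(\pi_{\hat b})\ge\mathrm{OPT}_\lambda .$$

Both guarantees hold for the population, so they apply to unseen users. Since the cost is polylogarithmic in $\kappa$, a perturbation at the level of numerical precision can enforce Assumption 1.

**Corollary 3.3.** *Let $\mathbf U\in[-1,1]^{n\times d}$ and $\mathbf V\in[-1,1]^{m\times d}$ be user and item embeddings. Suppose any two rows of $\mathbf V$ differ by at least $2^{-p}$ in some entry, where $p\ge1$. Consider the equal-exposure setting with $n\ge Cm\log(m/\beta)/(W\varepsilon^2)$ for a sufficiently large constant $C$.*

*Using $O(nd)$ operations and one run of exWinnow with $L=O(p+\log(md/(\varepsilon\beta)))$, one can compute embeddings of dimension $d+1$ with the following property. With probability at least $1-2\beta$, their deterministic top-$K$ lists for the $n$ users are $(\lambda+\varepsilon)$-fair and have accuracy at least $\mathrm{OPT}_\lambda-2^{-p}W$ under the original scores.*

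With retrieval by linear scan, the time is $\tilde O(nd+m^2d/(W\varepsilon^2))$, which has no $nm$ term. For DCG weights without a cutoff, it is near-linear in the size of the model for fixed $\varepsilon$. An exact dynamic index gives near-linear time in the plane even for $K=1$.

**Corollary 3.4.** *Take $m$ sites in $[0,1]^2$ at pairwise distance at least $2^{-p}$, where $p\ge1$, and a probability density on $[0,1]^2$ that is bounded by $2^p$ and can be sampled in constant time. In expected time $m\varepsilon^{-2}(p+\log(m/(\varepsilon\beta)))^{O(1)}$, one can compute weights whose power diagram gives every cell mass $(1\pm\varepsilon)/m$ with probability at least $1-\beta$.*

## 4 Sample Complexity

The proofs for this section are in Appendix B.

### 4.1 Removing the Lipschitz Assumption for Top-$K$ Ranking

Some dependence on $\kappa$ is unavoidable when only lists are observed. Take $m=2$ and $K=1$, and let $s_1-s_2$ be uniform on one of $\Theta(\kappa)$ equal subintervals of $[0,1]$. Any bias that exposes both items identifies the subinterval, while a call reveals one bit.

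If scores are observed, the dependence disappears for top-$K$ ranking. We keep the outer loop (2) and solve each phase exactly on a fresh batch.

**Theorem 4.1.** *Consider top-$K$ ranking with a known target $c$, and suppose that $s_j-s_l$ has no atoms for all $j\ne l$. Put $\Lambda=\log(m/(\tau\varepsilon\beta))$. Given the scores of $O(\Lambda^6/(\tau\varepsilon^2))$ independent users, one can find $b$ by solving $O(\Lambda)$ polynomial-size linear programs such that, with probability at least $1-\beta$, the policy $\pi_b$ is $(\lambda+\varepsilon)$-fair and $\mathrm{Acc}(\pi_b)\ge\mathrm{OPT}_\lambda$.*

For equal exposure and $W\gg\Lambda^6/\varepsilon^2$, this fits $m$ parameters from far fewer than $m$ users. A parameter-counting bound cannot reach this regime. The proof uses the fact that a top-$K$ list is well approximated by a list drawn from a subsample of the *items*.

### 4.2 A Nearly Matching Lower Bound

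**Theorem 4.2.** *There are constants $c_0,C_0>0$ such that the following holds in the equal-exposure setting whenever $K\le m/2$, $m/W\ge C_0$, and $\varepsilon\le1/300$. Consider all score distributions on $[0,2]^m$ whose pairwise differences have densities at most $400W$. Suppose a learner sees the scores of $n$ users and outputs an arbitrary randomized policy. Suppose that, for each such distribution, with probability at least $2/3$ every item has exposure $(1\pm\varepsilon)W/m$ and the accuracy is at least $0.9\,\mathrm{OPT}_0$. Then*
$$n\ge c_0\,\frac{m}{W\varepsilon^2}\log\frac mW .$$

A user's scores determine the answer to a retrieval call, and $L=O(\log(m/\varepsilon))$ on this class for constant $\beta$. Hence Theorems 3.2 and 4.1 are optimal up to logarithmic factors in this setting. The hard distributions are not required to have low rank.

**Table 1.** Users required for per-item equal exposure with flat weights, omitting logarithmic factors. The assumptions are stated above and in the cited works.

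| Method | Users | One fixed bias vector? | Needs only lists? |
|---|---|---|---|
| Changing prices [7] | $m/(K\varepsilon^2)$ | No | Also uses utilities |
| Empirical prices [9] | $m^2/(K\varepsilon^2)$ | Yes | No |
| Euclidean small gradients [11], statistical term | $m^2/(K\varepsilon^2)$ | Yes | Yes |
| exWinnow (Theorem 3.2) | $m/(K\varepsilon^2)$ | Yes | Yes |
| Batch version (Theorem 4.1) | $m/(K\varepsilon^2)$ | Yes | No |

## 5 Conclusion

For smooth populations and exact retrieval, one bias vector can meet per-item exposure targets without losing accuracy against the constrained optimum. For equal exposure, exWinnow finds it with nearly the fewest users possible.

The results are theoretical, and the constants and logarithmic powers are too large to serve as practical settings. The calls are sequential, and a linear scan leaves a term $m^2d/W$ in the running time. Natural next questions are whether the calls can be made in few parallel rounds and whether approximate retrieval suffices.

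## A Proofs of the Convergence Guarantee

### A.1 Proof of Theorem 3.2

We use the following bound for one phase.

**Lemma A.1.** *If $G_{k-1}\le6Q/\beta$, then, conditionally on the earlier phases, $\mathbb E\,G_k\le G_{k-1}/2+my_0$.*

All gaps are nonnegative, and $G_0=F(0)-\inf F\le Q$. Put
$$X_k=\mathbb E\big[G_k\,\mathbf 1\{G_0,\dots,G_{k-1}\le6Q/\beta\}\big].$$
Lemma A.1 gives $X_k\le X_{k-1}/2+my_0$, so $X_k\le2^{-k}Q+\beta\gamma/4$. By the choice of $T$, we have $\beta\gamma/8\le2^{-T}Q\le\beta\gamma/4$. Hence $X_k\le3\cdot2^{-k}Q$ for $k\le T$, and $X_T\le\beta\gamma/2$.

Apply Markov's inequality at the first phase whose gap exceeds $6Q/\beta$. Such a phase exists with probability at most $\sum_{k=1}^T\beta X_k/(6Q)\le\beta/2$. The probability that there is no such phase but $G_T>\gamma$ is at most $X_T/\gamma\le\beta/2$. Thus $G_T\le\gamma$ with probability at least $1-\beta$.

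Assume this event and write $b=b^T$. Fix $j$ and $\sigma\in\{\pm1\}$, and let $b'$ be $b$ with $\sigma\xi$ added to coordinate $j$. Convexity and Assumption 1 give
$$H(b')-H(b)\le\sigma\xi f_j(b')\le\xi\big(\sigma f_j(\hat b)+2\kappa\xi\big).$$
By (3), $F(b')-F(b)\ge-\gamma-\delta_Ta_j\xi$. Moreover,
$$\delta_Ta_j+2\kappa\xi+\gamma/\xi=\varepsilon a_j/8+\varepsilon\tau/8\le\varepsilon a_j/4 .$$
Combining these inequalities yields
$$\sigma\big(c_j-f_j(\hat b)\big)\le\mu a_j\,\frac{|b_j+\sigma\xi|-|b_j|}{\xi}+\frac{\varepsilon a_j}{4}.$$
The quotient is at most $1$ for both signs, so $|f_j(\hat b)-c_j|\le(\mu+\varepsilon/4)a_j$.

If $\hat b_j\ne0$, then $|b_j|\ge\xi$, and the quotient equals $-1$ for $\sigma=-\mathrm{sign}(b_j)$. Therefore
$$\mathrm{sign}(\hat b_j)\big(c_j-f_j(\hat b)\big)\ge(\mu-\varepsilon/4)a_j .$$
So $\hat b$ is $(\varepsilon/4)$-balanced, and Lemma 3.1 completes the proof. ∎

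### A.2 Proof of Lemma A.1

**Localization.** The function $P_k$ is continuous and coercive, so it has a minimizer $b^*$. Let $R=\|b^*-b^{k-1}\|_a$. Minimality and (3) give
$$F(b^*)+\delta_kR\le F(b^{k-1})\le F(b^*)+\delta_{k-1}R+G_{k-1}.$$
Thus $R\le G_{k-1}/\Delta$. By the triangle inequality, every $b$ satisfies
$$F(b^k)-F(b)-\delta_k\|b-b^k\|_a\le P_k(b^k)-P_k(b).$$
Hence $G_k\le P_k(b^k)-P_k(b^*)$.

**Reduction to regret.** For $y=(y^+,y^-)\ge0$, define the convex function
$$\Phi(y)=F(b^{k-1}+y^+-y^-)+\delta_k\langle a,y^++y^-\rangle\ \ge\ P_k(b^{k-1}+y^+-y^-).$$
Let $u=(u^+,u^-)$ consist of the positive and negative parts of $b^*-b^{k-1}$, so that $\Phi(u)=P_k(b^*)$. Write $y_t$ for the weights before step $t$, and $g_t=(g_t^+,g_t^-)$. Given the past, the mean of $g_t$ is a subgradient of $\Phi$ at $y_t$. Jensen's inequality therefore gives
$$\mathbb E\,G_k\le\frac1N\,\mathbb E\sum_{t=1}^N\langle g_t,y_t-u\rangle .\tag{4}$$

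**One coordinate.** Fix an item and a sign $\pm$, and suppress both indices. Write $g=\pm x+r$. Since $z\le\hat a\le2$, $\mu\le3/2$, and $\delta_k\le1/8$, we have
$$|r|\le3\hat a,\qquad|g|\le7,\qquad g^2\le2x+36\hat a\le\pm2g+42\hat a .$$
The last inequality uses $x=\pm(g-r)$. It removes the current exposure from the error term.

Since $\eta\le1/14$ and $\ln(1-v)\ge-v-v^2$ for $|v|\le1/2$, the weights stay positive and
$$\ln\frac{y_{N+1}}{y_0}\ge-\eta(1\pm2\eta)\sum_tg_t-42\eta^2\sum_t\hat a_t .$$
The update also gives the identity $\sum_tg_ty_t=(y_0-y_{N+1})/\eta$. With $u'=u/(1\pm2\eta)\le7u/6$, we obtain
$$\sum_tg_t(y_t-u)\le\frac{y_0-y_{N+1}+u'\ln(y_{N+1}/y_0)}{\eta}+42\eta u'\sum_t\hat a_t .$$

By hypothesis, $u'\le7R/(6\tau)\le7Q/(\beta\Delta\tau)=y_0e^\ell$. For $u'>0$, the function $y\mapsto u'\ln(y/y_0)-y$ is maximized at $y=u'$, so it is at most $u'\ell$. This bound also holds for $u'=0$. Consequently,
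$$\sum_tg_t(y_t-u)\le\frac{y_0+\frac76u\ell}{\eta}+49\eta u\sum_t\hat a_t .$$

**Summation.** Sum over the $2m$ coordinates. We have $\mathbb E\hat a=a$, $\langle a,u^++u^-\rangle=R$, and $\|u\|_1\le R/\tau$. Since $\eta N\ge5\ell/(\tau\Delta)$, (4) becomes
$$\mathbb E\,G_k\le\frac{2my_0}{\eta N}+\frac{7R\ell}{6\tau\eta N}+49\eta R\le my_0+\Big(\frac7{30}+\frac{49}{200}\Big)G_{k-1}.$$
The last coefficient is less than $1/2$. ∎

### A.3 Proof of Lemma 3.1

Balance gives $|f_j(b)-c_j|\le(\lambda+\varepsilon)a_j$ and $b_j(c_j-f_j(b))\ge\lambda a_j|b_j|$. Let $\pi$ be $\lambda$-fair. Since $\pi_b$ maximizes $q+\langle b,x\rangle$ for every user,
$$\mathrm{Acc}(\pi_b)-\mathrm{Acc}(\pi)\ge\langle b,e(\pi)-c\rangle+\langle b,c-f(b)\rangle\ge-\lambda\|b\|_a+\lambda\|b\|_a=0.\qquad∎$$

### A.4 Proofs of Corollaries 3.3 and 3.4

**Corollary 3.3.** Put $\nu=2^{-p}/(2d)$. Draw a user by choosing a uniform row of $\mathbf U$ and adding uniform noise from $[-\nu,\nu]^d$. Conditioning on all but one noise coordinate shows that each score difference has density at most $d4^p$. We may thus take $\kappa=2md4^p$ and $Q=4dW$. Theorem 3.2 gives an $(\varepsilon/4)$-balanced $\hat b$ with probability at least $1-\beta$.

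Now add one fresh noise vector to each row of $\mathbf U$, and append the bias coordinate. The exposure of item $j$ is an average of $n$ independent variables in $[0,1]$, with overall mean $f_j(\hat b)\le3a_j$. By Bernstein's inequality, all items are within $\varepsilon a_j/4$ of their means with probability at least $1-\beta$.

Then $\hat b$ is $(\varepsilon/2)$-balanced for the $n$ perturbed users. Lemma 3.1 applies to them, since it needs no smoothness. The perturbation changes the utility of any list by at most $\nu dW=2^{-p-1}W$. Applying this to both our policy and its comparator gives the accuracy bound. ∎

**Corollary 3.4.** Take $K=1$, $\lambda=0$, tolerance $\varepsilon/2$, and $s_j=-\|\mathbf u-\mathbf v_j\|^2$. Score differences are affine in $\mathbf u$ and have density at most $4^p$, and $Q=2$ is valid.

A retrieval call is an extreme-point query in direction $(2\mathbf u,1)$ among the points $(\mathbf v_j,b_j-\|\mathbf v_j\|^2)\in\mathbb R^3$. Chan's structure [20] answers such queries in $O(\log^2m)$ time and supports insertions and deletions in $O(\log^6m)$ expected amortized time. The claim follows from Section 3.3 and Theorem 3.2. ∎

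## B Proofs of the Sample Complexity Bounds

### B.1 Proof of Theorem 4.1

A set subscript denotes a sum, as in $f_S=\sum_{j\in S}f_j$. At any fixed $b$, ties have probability zero, so $f=\nabla H$ is continuous. Let $\hat H$ and $\hat f$ be the empirical versions of $H$ and $f$ on a batch of $N$ users. The elements of $\partial\hat H(b)$ are the empirical exposures obtained under possibly randomized tie-breaking.

We use two substitution properties of rankings, in the spirit of [21].

- **(M1)** Suppose $b'_j-b_j>b'_l-b_l$ for all $j\in S$ and $l\notin S$. Then each user gives $S$ at least as much exposure at $b'$ as at $b$, however ties are broken. Indeed, no item outside $S$ overtakes an item of $S$.
- **(M2)** If $b'\ge b$ and $b'_j=b_j$, then $f_j(b')\le f_j(b)$.

We also use a localized uniform convergence bound.

**Lemma B.1.** *Fix $\bar b$ and a set $C$ of items. Let $\mathcal B$ consist of all $b$ with $b_j<\bar b_j$ on $C$ and $b_j=\bar b_j$ elsewhere. Then*
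$$\mathbb E\sup_{b\in\mathcal B,\ \hat e\in\partial\hat H(b)}\ \sum_{j\in C}|\hat e_j-f_j(b)|=O\bigg(\log(2m)\sqrt{\frac{|C|\,f_C(\bar b)\log(2Nm)}{N}}\bigg).$$

**The algorithm.** Reset the parameters to
$$T=\Big\lceil\log_2\frac{8m}{\beta\varepsilon\tau}\Big\rceil,\qquad\Delta=\frac{\varepsilon}{8T},\qquad N=\Big\lceil\frac{C_1\Lambda^3}{\tau\Delta^2}\Big\rceil,$$
where $C_1$ is a large constant. Let $b^0=0$, and let $b^k$ minimize (2) with $H$ replaced by $\hat H$ on a fresh batch.

A minimizer exists. The vector $c$ is a mixture of exposure vectors available to every user, so $\hat H(b)-\langle c,b\rangle$ is bounded below and the objective is coercive. The problem is a polynomial-size linear program, because $\hat H$ is a nonnegative combination of sums of largest entries.

Write $I_j(t)=[\mathrm{lo}_j(t),\mathrm{hi}_j(t)]$. If $t<t'$, then $\mathrm{hi}_j(t')\le\mathrm{lo}_j(t)$. Also $\mathrm{hi}_j+\delta_Ta_j\le3a_j$. We track the total violation
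$$V_k=\sum_j\Big(\mathrm{dist}\big(f_j(b^k),I_j(b_j^k)\big)-\delta_ka_j\Big)_+ ,$$
which starts at $V_0\le m$. Condition on the earlier phases, and write $V=V_{k-1}$ and $\delta'=\delta_{k-1}+\Delta/2$.

**Two comparison vectors.** Let $b^\uparrow$ and $b^\downarrow$ minimize the population objective $F(b)+\delta'\|b-b^{k-1}\|_a$ over $b\ge b^{k-1}$ and over $b\le b^{k-1}$, respectively. They do not depend on the new batch. Their optimality conditions give, for every $j$,
$$f_j(b^\uparrow)\ge\mathrm{lo}_j(b_j^\uparrow)-\delta'a_j,\qquad f_j(b^\downarrow)\le\mathrm{hi}_j(b_j^\downarrow)+\delta'a_j .\tag{5}$$

Let $C^\uparrow$ and $C^\downarrow$ be the sets of coordinates where they differ from $b^{k-1}$. For $j\in C^\uparrow$, decreasing coordinate $j$ is also feasible, so
$$f_j(b^\uparrow)\le\mathrm{hi}_j(b_j^\uparrow)-\delta'a_j\le\mathrm{lo}_j(b_j^{k-1})-\delta'a_j .\tag{6}$$
On the other hand, (M1) gives
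$$f_{C^\uparrow}(b^\uparrow)\ge f_{C^\uparrow}(b^{k-1})\ge\sum_{j\in C^\uparrow}\big(\mathrm{lo}_j(b_j^{k-1})-\delta_{k-1}a_j\big)-V .$$
Hence $a_{C^\uparrow}\le2V/\Delta$. The same argument with the inequalities reversed gives $a_{C^\downarrow}\le2V/\Delta$.

Put $C=C^\uparrow\cup C^\downarrow$. Using (6) on $C^\uparrow$ and (M2) on $C\setminus C^\uparrow$, we obtain
$$|C|\le\frac{4V}{\tau\Delta},\qquad f_C(b^\uparrow)\le3a_C+V\le\frac{13V}{\Delta}.\tag{7}$$

**The empirical solution lies between them.** Call the batch *good* if, for every $j$,
$$\hat f_j(b^\uparrow)>\mathrm{lo}_j(b_j^\uparrow)-\delta_ka_j,\qquad\hat f_j(b^\downarrow)<\mathrm{hi}_j(b_j^\downarrow)+\delta_ka_j .$$
These inequalities have slack $\Delta a_j/2$ relative to (5), and all thresholds are at most $3a_j$. By Chernoff bounds, the batch fails to be good with probability at most $2m\exp(-\Omega(N\tau\Delta^2))\le\beta/(2T)$.

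Optimality of $b^k$ provides $\hat e\in\partial\hat H(b^k)$ with
$$\hat e_j\in I_j(b_j^k)-\delta_ka_j\,\mathrm{Sign}(b_j^k-b_j^{k-1})\quad\text{for all }j.\tag{8}$$
Suppose the batch is good and $S=\{j:b_j^k>b_j^\uparrow\}$ is nonempty. Then (M1) and (8) give
$$\hat e_S\ge\hat f_S(b^\uparrow)>\sum_{j\in S}\big(\mathrm{lo}_j(b_j^\uparrow)-\delta_ka_j\big)\ge\sum_{j\in S}\big(\mathrm{hi}_j(b_j^k)-\delta_ka_j\big)\ge\hat e_S ,$$
a contradiction. So $b^k\le b^\uparrow$, and symmetrically $b^k\ge b^\downarrow$.

**Contraction.** Assume the batch is good. For $j\notin C$, the three vectors agree at $j$, and (M2) gives $f_j(b^\uparrow)\le f_j(b^k)\le f_j(b^\downarrow)$. By (5), such an item contributes nothing to $V_k$. By (8),
$$V_k\le\sum_{j\in C}|\hat e_j-f_j(b^k)| .$$

If $V=0$, then $C$ is empty and $V_k=0$. Otherwise, obtain $\bar b$ by raising $b^\uparrow$ on $C$ so slightly that $f_C(\bar b)\le14V/\Delta$. Then $b^k\in\mathcal B$. Lemma B.1 and (7) give, for $C_1$ large enough,
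$$\mathbb E\big[V_k\mathbf 1\{\text{good}\}\big]=O\bigg(\frac V\Delta\sqrt{\frac{\log^2(2m)\log(2Nm)}{N\tau}}\bigg)\le\frac V2 .$$

Iterating gives $\mathbb E[V_T\mathbf 1\{\text{all batches good}\}]\le2^{-T}m\le\beta\varepsilon\tau/8$. So $V_T\le\varepsilon\tau/4$ with probability at least $1-\beta$. Then $b^T$ is $(3\varepsilon/8)$-balanced, and Lemma 3.1 applies. The number of users is $TN=O(\Lambda^6/(\tau\varepsilon^2))$. ∎

### B.2 Proof of Lemma B.1

Assume that $C$ is nonempty.

**Removing ties.** For $S\subseteq C$, the largest value of $\hat e_S$ over $\partial\hat H(b)$ is obtained by favoring $S$ in all ties. The smallest is obtained by disfavoring $S$. Both values are realized by arbitrarily small perturbations of $b$ within $\mathcal B$ that have rational coordinates on $C$. Since $f$ is continuous, the supremum in the lemma is at most
$$2\sup_{b,S}|\hat f_S(b)-f_S(b)|,$$
taken over such rational $b$ and all $S\subseteq C$. Almost surely, the sample has no ties at any of these countably many vectors or at $\bar b$.

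**Reduction to flat weights.** The exposure vector is a convex combination of top-$r$ indicator vectors, with coefficients $w_r-w_{r+1}$. By concavity of the square root, it suffices to treat one value of $r$.

Let $g_i$ be the number of items of $S$ in the top $r$ of user $i$ at $b$. Let $M_i$ be the number of items of $C$ in her top $r$ at $\bar b$, and put $M=\sum_iM_i$. At every $b\in\mathcal B$, her top $r$ contains at most $M_i$ items of $C$.

**Subsampling the items.** We use Maurey's empirical method [22]. Fix $(b,S)$ and an integer $h\ge0$. Form $J\subseteq C$ by keeping each item independently with probability $2^{-h}$. Give item $j$ the length $\omega_j=2^h$ if $j\in J$, length $0$ if $j\in C\setminus J$, and length $1$ if $j\notin C$.

For user $i$, lay the items end to end from $0$ in her order at $b$. Let $g_i^{(h)}$ be the length occupied by $S$ within $[0,r]$. For $A\subseteq C$, let $D_{i,A}$ be the sum of $\omega_j-1$ over the items of $A$ in her true top $r$.

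Her true top $r$ occupies $[0,r+D_{i,C}]$, and $S$ has length $g_i+D_{i,S}$ within this interval. Therefore
$$|g_i^{(h)}-g_i|\le|D_{i,S}|+|D_{i,C}| .$$
Both $D_{i,S}$ and $D_{i,C}$ have mean zero and variance at most $2^hM_i$. Hence $\mathbb E_J\|g^{(h)}-g\|_2^2\le4\cdot2^hM$. By Markov's inequality, some $J$ satisfies both
$$|J|\le3|C|2^{-h}\qquad\text{and}\qquad\|g^{(h)}-g\|_2^2\le12\cdot2^hM .$$
Fix such a choice for each $(b,S,h)$. Then $g^{(0)}=g$, and $g^{(h)}=0$ once $2^h>3|C|$.

**Counting and chaining.** The vector $g^{(h)}$ is determined by $J$, by $S\cap J$, and by each user's order on the items outside $C\setminus J$. These orders depend only on the cell containing $(b_j)_{j\in J}$ in an arrangement of at most $Nm^2$ hyperplanes. Thus $g^{(h)}$ takes at most
$$\big((2m+1)(Nm^2+1)\big)^{3|C|2^{-h}}$$
values as $(b,S)$ varies.

For $2^h\le3|C|$, the increments $g^{(h)}-g^{(h+1)}$ have norm $O(\sqrt{2^hM})$. The logarithm of their number is $O(|C|2^{-h}\log(2Nm))$. For independent uniform signs $\sigma_i$ and a finite set $\mathcal A\subset\mathbb R^N$, the standard maximal inequality states that
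$$\mathbb E\max_{v\in\mathcal A}|\langle\sigma,v\rangle|\le\max_{v\in\mathcal A}\|v\|_2\sqrt{2\ln(2|\mathcal A|)} .$$
Summing over the $O(\log 2m)$ levels gives
$$\mathbb E_\sigma\sup_{b,S}|\langle\sigma,g\rangle|=O\Big(\log(2m)\sqrt{|C|M\log(2Nm)}\Big).$$
Symmetrization, Jensen's inequality, and $\mathbb EM=Nf_C(\bar b)$ finish the proof. ∎

### B.3 Proof of Theorem 4.2

**Construction.** Let $\tau=W/m$, $D=\lfloor1/(2\tau)\rfloor$, and $\alpha=3\varepsilon\le1/100$. For $C_0\ge4$, we have $D\tau\ge1/4$. Draw $\sigma\in\{\pm1\}^D$ uniformly.

A user has type $j$ with probability $2\tau$ for each $j\in[D]$, and type $0$ otherwise. A user of type $j\ge1$ is *keen* with probability $(1+\alpha\sigma_j)/2$. All her scores are independent and uniform on $[0,1/(400W)]$, except that $1$ is added to the score of item $j$ if she is keen. These distributions belong to the stated class.

We reveal types to the learner and to its policy. This can only help the learner. It does not change $\mathrm{OPT}_0$, because a policy that knows the distribution can simulate the types.

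Consider showing each item $j\le D$ in the top position to a mass $\tau$ of type-$j$ users, keen users first. Fill all other positions uniformly from the remaining $m-D\ge K$ items. Every item then has exposure $\tau$, so $\mathrm{OPT}_0\ge(1-\alpha)D\tau$.

**An accurate policy is sensitive to many signs.** For the output policy, let $y_j$ and $y_j'$ be the mean exposure of item $j$ among keen and non-keen users of type $j$. These numbers depend only on the policy. Put $S=\{j\le D:y_j-y_j'\ge0.4\}$.

Suppose the policy succeeds for some $\sigma$. Its accuracy is at most $(1+\alpha)\tau\sum_jy_j+1/400$, so the average of the $y_j$ is at least $0.87$. Since $y_j\le1$, at least half of them are at least $0.74$. Fairness gives
$$y_j+y_j'\le\frac{1+\varepsilon}{1-\alpha}\le1.02 .$$
Hence success is possible only if $|S|\ge D/2$.

Let $A$ be the set of sign vectors for which the policy meets the exposure requirement. Flipping $\sigma_j$ for $j\in S$ changes the exposure of item $j$ by $2\tau\alpha(y_j-y_j')>2\varepsilon\tau$. So each such flip maps $A$ into its complement.

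**Many signs remain uncertain.** Given the sample, the signs are independent. The log-odds $Z_j$ of $\sigma_j$ equal $\ln\frac{1+\alpha}{1-\alpha}$ times the difference between the numbers of keen and non-keen users of type $j$. Therefore
$$\mathbb E|Z_j|\le3\alpha\big(2\alpha\tau n+\sqrt{2\tau n}\big).$$

Suppose $n\le c_1\ln D/(\tau\alpha^2)$ for a sufficiently small constant $c_1$. Then $\mathbb E|Z_j|\le(\ln D)/400$. By Markov's inequality, with probability at least $0.98$, at most $D/4$ indices have $|Z_j|>(\ln D)/2$. Condition on such a sample and on the learner's randomness, and assume $|S|\ge D/2$. At least $D/4$ indices in $S$ then have both posterior probabilities at least $1/(1+\sqrt D)$.

**Bounding the success probability.** Let $p_j$ be the posterior law of $\sigma_j$, and define
$$R(\sigma)=\sum_{j\in S}p_j(-\sigma_j).$$
Under the posterior, $R$ is a sum of independent variables in $[0,1]$. Hence $\mathrm{Var}\,R\le\mathbb ER$, and the previous step gives $\mathbb ER\ge D/(4+4\sqrt D)$.

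The quantity $\Pr(\sigma)\,p_j(-\sigma_j)$ is unchanged when $\sigma_j$ is flipped. Each flip in $S$ maps $A$ injectively into its complement, so $\mathbb E[R\mathbf 1_A]\le\mathbb ER/2$. It follows that
$$\Pr(A)\le\frac{\mathbb E[R\mathbf 1_A]+\mathbb E|R-\mathbb ER|}{\mathbb ER}\le\frac12+\frac1{\sqrt{\mathbb ER}}\le0.6$$
when $C_0$ is large.

The success probability averaged over $\sigma$ is thus at most $0.62<2/3$, a contradiction. Hence $n>c_1\ln D/(\tau\alpha^2)$, which is the stated bound. ∎
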